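# The Cost of Discarding Empirical Cepstral Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks what is lost when empirical cepstral coefficients that consist of pure noise are discarded. Under the customary independent normal model, nothing is lost. In Whittle's model for a Gaussian signal of length $2n$ with $d$ unknown cepstral coefficients, the answer is different. The minimax risk is expanded, with explicit constants, for arbitrary nonrandom sets of retained coefficients, both when few are kept and when few are discarded. In particular, if $d\ll b\ll n$, then discarding the last $b$ coefficients costs, to first order, as much as discarding $b$ samples. Explicit estimators attain both expansions. Lastly, two sharp thresholds are obtained for stationary Gaussian signals with exponentially decaying cepstra, when the empirical cepstrum is truncated beyond a suitable multiple of $\ln n$. The truncated cepstrum is asymptotically equivalent to its normal model if and only if $o(n/\sqrt{\ln n})$ coefficients are kept, and to the signal itself if and only if $o(n/\sqrt{\ln n})$ are discarded.**

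***Index Terms*—Asymptotic equivalence, cepstrum, Fisher information, liftering, minimax risk.**

## I. Introduction

The cepstrum, introduced in [5], owes much of its usefulness to the fact that a smooth spectrum is described by a few low-order coefficients. Estimation procedures accordingly suppress the remaining ones, by truncation, by thresholding [14], or by smoothing on a transformed grid [12]. The aim of this paper is to measure how much information about the first few coefficients is carried by the suppressed ones.

Let $y_0,\ldots,y_{2n-1}$ be observations of a zero-mean Gaussian signal with spectral density $\Phi$. Put $\omega_j=\pi j/n$ and $\Phi_j=\Phi(\omega_j)$, and let $\hat\Phi_j=(2n)^{-1}|\sum_t y_te^{-\mathrm i\omega_jt}|^2$ be the periodogram. With $a_0=a_n=1/2$ and $a_j=1$ otherwise, the cepstrum and its empirical version are

$$c_k=\frac1n\sum_{j=0}^na_j\ln(\Phi_j)\cos(k\omega_j),\qquad \hat c_k=\frac1n\sum_{j=0}^na_j\ln(\hat\Phi_j)\cos(k\omega_j)+\gamma1\{k=0\}$$

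for $k=0,\ldots,n$, where $\gamma$ is Euler's constant. The theory of Lai, Lee, Wong, and Yao [12] treats the $\hat c_k$ as independent, with

$$\hat c_k\sim N(c_k,\sigma^2/n_k),\qquad\sigma^2=\pi^2/6. \tag{1}$$

Here $n_0=n_n=n$, and $n_k=2n$ otherwise; see also [8], [14].

Under (1), a coefficient whose mean is known to be zero is useless. Yet likelihood methods achieve variances with $\sigma^2$ replaced by 1 [9], and for smooth positive spectra the signal is asymptotically equivalent to the normal model with this smaller variance [10]. Since the complete empirical cepstrum determines the periodogram, the missing $1-6/\pi^2\approx39\%$ of the information must be recoverable from its noise tail. Which of those coefficients are needed, and how many?

The closest earlier work is that of Zamir [16], who observed that prefiltering non-Gaussian noise can lose Fisher information; see also [15]. The matrix inequalities in these papers do not evaluate the loss. For a scalar sum of independent, identically distributed variables, the Fisher information is expanded in [4]. For $m$-dimensional projections of $n$ such variables, an entropic normal approximation is given in [6], but its bound can tend to zero only when $m=o(\sqrt n)$. The expansions below are informative whenever either the retained or the discarded set has size $o(n)$, and they lead to necessary and sufficient conditions for asymptotic equivalence.

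Section II introduces two estimators and gives the risk expansions. Section III treats asymptotic equivalence, Section IV gives examples, and Section V concludes. The theorems are proved in the Appendices.

## II. Estimation From a Subset of the Coefficients

### A. Formulation

Let $A\subset\{0,\ldots,n\}$ be the nonrandom set of retained indices and $B$ its complement. Write $\alpha=|A|/n$ and $\beta=|B|/n$. We call $A$ a *truncation* if it has the form $\{0,\ldots,m\}$. Theorems 1 and 2 use the following assumptions.

(A1) $\hat\Phi_j=\Phi_je_j$ for $j=0,\ldots,n$, where the $e_j$ are independent gamma variables with mean 1 and shape $a_j$.

(A2) For some $1\le d\le n$, we have $c_k=0$ for all $k\ge d$, and $\{0,\ldots,d-1\}\subset A$.

Assumption (A1) is Whittle's model, which is exact for circularly stationary Gaussian signals. Assumption (A2) is the exponential model of [2], and it ensures that only pure noise is discarded. Theorem 3 treats ordinary stationary signals with infinitely many nonzero coefficients. Except in the proof of that theorem, the positive constants $c,C$ and those implied by $O(\cdot)$ are absolute.

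Define

$$x_j=\sqrt{a_j}\,(\ln e_j-\mathrm E\ln e_j),\qquad\rho_j=\sqrt{a_j}\,(e_j-1). \tag{2}$$

We regard $e_j$ and $\rho_j$ as functions of $x_j$, and write $\rho=\rho(x)$. If $f_j$ is the density of $x_j$, then $\rho_j=-f_j'/f_j$, $\rho_j'=e_j$, and $\mathrm E\rho_j^2=1$. For $0<j<n$, the variance of $x_j$ is $\sigma^2$ and its third moment is $\kappa=-2\zeta(3)$.

Let $V_k$ be the diagonal matrix with entries $n^{-1}\sqrt{n_k}\cos(k\omega_j)$, and put $v_k=V_k(\sqrt{a_0},\ldots,\sqrt{a_n})^T$. The vectors $v_0,\ldots,v_n$ are orthonormal. Removing the known bias of $\hat c_k$ and multiplying by $\sqrt{n_k}$ gives

$$Z_k=\theta_k+v_k^Tx,\qquad\theta_k=\sqrt{n_k}\,c_k. \tag{3}$$

For $k<d$, define the minimax risk

$$R_k(A)=\inf_{\tilde\theta_k}\sup_{\theta\in\mathbb R^d}\mathrm E(\tilde\theta_k-\theta_k)^2, \tag{4}$$

where $\tilde\theta_k$ may use only $\{Z_l:l\in A\}$. Let $J_k(A)$ be the Fisher information about $\theta_k$ in these data. Model (1) predicts that $R_k(A)=\sigma^2$ for every $A$.

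### B. Two Corrected Estimators

Let $P_0$ be the orthogonal projection onto the span of $\{v_l:l\in A,\ l\ge d\}$. The residual

$$r=P_0x=\sum_{l\in A,\ l\ge d}Z_lv_l$$

is observable, and its law does not depend on $\theta$. Both estimators use it to predict the noise in $Z_k$.

The first is intended for small $A$. With $\lambda=\kappa/(2\sigma^4)$, it is

$$\tilde\theta_k^{(1)}=Z_k-\lambda\{r^TV_kr-\mathrm E(r^TV_kr)\}. \tag{5}$$

For $k\ge1$, apart from centering and end effects, this adds about $0.89\sum_l\hat c_l\hat c_{l+k}$ to $\hat c_k$, the sum being over retained pairs in the tail.

The second is intended for small $B$:

$$\begin{aligned}\tilde\theta_k^{(2)}&=Z_k+G_k(r)-\mathrm EG_k(r),\\ G_k(u)&=v_k^T\{\rho(u)-u\}-\tfrac12\rho(u)^T(V_k-P_0V_kP_0)\rho(u).\end{aligned} \tag{6}$$

The first term of $G_k$ gives the usual likelihood scoring step. The second compensates for the coefficients that are absent from $r$.

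### C. Minimax Risk

Write $A+k=\{l+k:l\in A\}$, and let

$$\Gamma=\frac{\kappa^2}{2\sigma^4}=\frac{72\,\zeta(3)^2}{\pi^4}\approx1.068.$$

*Theorem 1:* Under (A1) and (A2), for every $k<d$,

$$R_k(A)=\frac{\pi^2}6-\Gamma\,\frac{|A\cap(A+k)|}n+O\!\left(\alpha^2+\frac dn\right) \tag{7}$$

and

$$R_k(A)=1+\frac{|B\cup(B+k)|}{2n}+O\!\left(\beta^2+\frac dn\right). \tag{8}$$

Both expansions also hold for $1/J_k(A)$. The mean squared error of (5) has the expansion (7). That of (6) has the expansion (8), provided that $\beta+d/n\le q_0$ for a certain absolute constant $q_0>0$.

By (7), the first-order improvement in $\hat c_k$ comes from retained pairs of coefficients that are $k$ apart, wherever they lie. By (8), if $d\ll|B|\ll n$, then to first order discarding $B$ has the effect of shortening the signal by $|B\cup(B+k)|$ samples. Each discarded coefficient thus costs between one and two samples. For a truncation it costs one.

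The expansions also give the order of the gain and the loss over the whole range.

*Corollary 1:* Under (A1) and (A2), for $k<d$,

$$c\beta-Cd/n\le R_k(A)-1\le C(\beta+d/n).$$

If $A$ is a truncation, then in addition

$$c\alpha-Cd/n\le\pi^2/6-R_k(A)\le C\alpha.$$

The upper bounds are immediate from Theorem 1, as are the lower bounds when $\beta$, respectively $\alpha$, is below a small constant. The remaining cases follow because $R_k(A)$ cannot increase when $A$ is enlarged.

## III. Asymptotic Equivalence

We next compare experiments for all bounded losses at once. The Le Cam distance $\Delta$ is the infimum of those $\epsilon$ for which each of two experiments can be simulated from the other, without knowing the parameter, with total variation error at most $\epsilon$ [13]. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$.

Let $\theta$ range over $\Theta\subset\mathbb R^d$. Denote by $\mathcal E(A)$ the experiment of observing $\{Z_l:l\in A\}$, and by $\mathcal G(s)$ that of observing $N(\theta,s^2I_d)$. Put

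$$(s_1,t_1)=(\sigma,\alpha\sqrt d),\qquad(s_2,t_2)=(1,\beta\sqrt d).$$

*Theorem 2:* Under (A1) and (A2), for $i=1,2$,

$$\Delta\{\mathcal E(A),\mathcal G(s_i)\}\le C(t_i+d/\sqrt n). \tag{9}$$

Suppose further that $\Theta\supset[-w,w]^d$ and, if $i=1$, that $A$ is a truncation. Then

$$\Delta\{\mathcal E(A),\mathcal G(s_i)\}\ge c\min(1,t_i)-C(d/\sqrt n+d/w). \tag{10}$$

For instance, take $\Theta=\mathbb R^d$ and $d=o(\sqrt n)$. A truncated cepstrum is then asymptotically equivalent to (1) exactly when $|A|=o(n/\sqrt d)$, and to the complete cepstrum exactly when $|B|=o(n/\sqrt d)$.

We now drop (A1) and (A2). Fix $K_0,\mu>0$, and let $\mathcal C$ be the class of spectra

$$\ln\Phi(\omega)=c_0^*+2\sum_{k\ge1}c_k^*\cos(k\omega),\qquad|c_k^*|\le K_0e^{-\mu k}.$$

Every ARMA spectrum without poles or zeros on the unit circle belongs to such a class. Put $d_n=\lceil\mu^{-1}\ln n\rceil$.

*Theorem 3:* Let $\{y_t\}$ be a zero-mean stationary Gaussian signal whose spectrum ranges over $\mathcal C$. Suppose that $A_n\supset\{0,\ldots,d_n-1\}$, and let $B_n$ be its complement in $\{0,\ldots,n\}$.

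1. Observing $\{\hat c_k:k\in A_n\}$ is asymptotically equivalent to observing $y_0,\ldots,y_{2n-1}$ if and only if $|B_n|=o(n/\sqrt{\ln n})$.
2. If the $A_n$ are truncations, observing $\{\hat c_k:k\in A_n\}$ is asymptotically equivalent to model (1) for these coefficients if and only if $|A_n|=o(n/\sqrt{\ln n})$.

The variance $\pi^2/6$ in (1) therefore correctly describes the information in a cepstrum that has been truncated early, and the truncation point may lie far beyond $\sqrt n$.

## IV. Examples

The table evaluates Theorem 1 for four designs. The first $d$ coefficients are always kept, and each entry has error $O(h^{-2}+d/n)$.

| Design | $R_k$ if $h$ divides $k$ | $R_k$ otherwise |
|---|---|---|
| Keep the first $n/h$ | $\sigma^2-\Gamma/h$ | $\sigma^2-\Gamma/h$ |
| Keep the multiples of $h$ | $\sigma^2-\Gamma/h$ | $\sigma^2$ |
| Discard the last $n/h$ | $1+1/(2h)$ | $1+1/(2h)$ |
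| Discard the multiples of $h$ | $1+1/(2h)$ | $1+1/h$ |

The periodic designs allow informal checks of the constants. Ignoring end effects, keeping the multiples of $h$ amounts to observing sums of $h$ log-periodogram ordinates. The entry $\sigma^2-\Gamma/h$ then agrees with the expansion $1+\kappa^2/(2\sigma^6h)+\cdots$ of the standardized Fisher information of a sum [4].

Discarding the multiples of $h$ amounts to observing ratios within groups of $h$ exponential variables. The Dirichlet covariance formula gives information $h/(h+1)$ for a contrast, in agreement with the entry $1+1/h$.

## V. Concluding Remarks

In this paper, the information carried by the noise tail of the empirical cepstrum has been quantified. Under (A1) and (A2) with $d=o(n)$, no set of $o(n)$ coefficients improves asymptotically on the variance in (1), while full efficiency requires all but $o(n)$ of them.

The results concern Gaussian signals and sets chosen independently of the data. When a fixed intermediate fraction is kept, Corollary 1 bounds the risk, but its exact value is not determined here.

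## Appendix A
## Proof of Theorem 1: Expansions of $R_k(A)$

### A. Preliminaries

Fix $k<d$ and write $v=v_k$, $V=V_k$. In this appendix $v_j$ denotes the $j$th entry of $v$, except in the next paragraph. We use $|\cdot|$ for Euclidean length, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm.

For an index set $\mathcal J$, let $P_{\mathcal J}$ project onto the span of $\{v_l:l\in\mathcal J\}$. Its entries are at most $2|\mathcal J|/n$ in absolute value, and $\|V\|\le\sqrt{2/n}$. Moreover,

$$\begin{aligned}\operatorname{tr}(P_{\mathcal J}V^2)&=|\mathcal J|/n+O(d/n),\\ \operatorname{tr}(P_{\mathcal J}VP_{\mathcal J}V)&=|\mathcal J\cap(\mathcal J+k)|/n+O(d/n).\end{aligned} \tag{11}$$

For $k=0$ this follows from $V=n^{-1/2}I$. For $k>0$, use $Vv_l=(2n)^{-1/2}(v_{l-k}+v_{l+k})$ when $k<l<n-k$. Each of the other $O(d)$ values of $l$ contributes at most $2/n$. Below, $P=P_A$ and $Q=P_B$.

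The $x_j$ have log-concave densities and hence satisfy a Poincaré inequality [3], which extends to their product with the same constant. Applying it to $F$ and to $(F-\mathrm EF)^2$ gives

$$\|F-\mathrm EF\|_p\le C\,\big\||\nabla F|\big\|_p,\qquad p=2,4. \tag{12}$$

Let each of $g,\tilde g$ be one of the vectors $x$, $\rho$, or $(e_j-1)_j$. For a nonrandom vector $u$ and matrix $N$,

$$\|u^Tg\|_8\le C|u|,\qquad\|g^TN\tilde g-\mathrm E(g^TN\tilde g)\|_4\le C\|N\|_F. \tag{13}$$

The first bound is the Marcinkiewicz–Zygmund inequality. The second follows from the first, Hölder's inequality, and (12).

The adjoint of $\partial_j$ under the law of $x$ is $\partial_j^*g=\rho_jg-\partial_jg$. Put $h_j=(\partial_j^*)^21=\rho_j^2-e_j$. A *test function* will mean a smooth, compactly supported function $F$ of $Px$. Such functions are dense among the square-integrable functions of $Px$, and they satisfy $\partial_jF=\sum_aP_{ja}\partial_aF$.

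Integration by parts shows that the score for $\theta_k$ is $S=\mathrm E(v^T\rho\mid Px)$, that $\mathrm E(S\mid r)=0$, and that $\mathrm E(S\,v^Tx)=1$. Thus $J_k=\mathrm ES^2\le1$, and the error $U$ of either estimator satisfies $\mathrm E(US)=1$. For every $s$,

$$\mathrm EU^2-\|U-s^2S\|_2^2=2s^2-s^4J_k\le1/J_k\le R_k\le\mathrm EU^2. \tag{14}$$

Here $1/J_k\le R_k$ is the Van Trees inequality with increasingly diffuse priors.

Put $\eta_1^2=\alpha^2+d/n$ and $\eta_2^2=\beta^2+d/n$. By (14), it suffices to expand $\mathrm EU^2$ for estimator $i$ and to show that

$$\|U-s_i^2S\|_2\le C\eta_i. \tag{15}$$

For $i=2$ we may assume $\beta+d/n\le q_0$, since otherwise (8) follows from $1\le1/J_k\le R_k\le\operatorname{Var}(Z_k)\le C$.

### B. The First Estimator

Let $M_0=P_0VP_0$ and $\tau=\operatorname{tr}(VM_0)=\|M_0\|_F^2$. The diagonal entries of $M_0$ are $O(\alpha/\sqrt n)$, and each row has squared length at most $2/n$. Separating the indices $0$ and $n$, we obtain

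$$\operatorname{Var}(v^Tx)=\sigma^2+O(1/n),\qquad\operatorname{Cov}(v^Tx,x^TM_0x)=\kappa\tau+O(1/n),$$

$$\operatorname{Var}(x^TM_0x)=2\sigma^4\tau+O(\alpha^2+1/n).$$

Hence $\mathrm EU^2=\sigma^2-\Gamma\tau+O(\eta_1^2)$, which by (11) is the required expansion.

To prove (15), let $M=PVP$ and

$$W_1=\sum_{i\ne j}M_{ij}\rho_i\rho_j+\sum_j(M_{jj}-V_{jj})h_j.$$

For a test function, $\mathrm E(W_1F)=\mathrm E\operatorname{tr}\{(M-V)\nabla^2F\}=0$. Therefore $U-\sigma^2S$ is the conditional expectation, given $Px$, of $U-\sigma^2v^T\rho+\kappa W_1/2$.

Obtain $N$ from $M$ by setting to zero its diagonal and the rows and columns indexed by $0$ and $n$. Then $\|M-M_0\|_F+\|M-N\|_F\le C\eta_1$. By (13) and the symmetry of $N$, the variable $U-\sigma^2v^T\rho+\kappa W_1/2$ differs by $O(\eta_1)$ in $L^2$ from

$$\sum_{0<j<n}v_j\psi(x_j)-\lambda\sum_{i,j}N_{ij}\chi(x_i)g(x_j). \tag{16}$$

Here, in terms of a single interior coordinate,

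$$\psi=x-\sigma^2\rho-\kappa h/2,\qquad\chi=x-\sigma^2\rho,\qquad g=x+\sigma^2\rho.$$

Integration by parts shows that $\chi$ is orthogonal to $1,x$, and that $\psi$ is orthogonal to $1,x,x^2$.

Let $f$ be the interior density. For centered $\varphi\in L^2(f)$, put $\mathcal I\varphi(x)=f(x)^{-1}\int_x^\infty\varphi f$. Then $\partial^*\mathcal I\varphi=\varphi$, and the Poincaré inequality gives $\|\mathcal I\varphi\|_2\le C\|\varphi\|_2$ by duality. The orthogonality relations imply that $\mathcal I\chi$, $\mathcal I\psi$, and $\mathcal I^2\psi$ are centered. Thus $u_2=\mathcal I^2\chi$ and $u_3=\mathcal I^3\psi$ belong to $L^2(f)$. Write $\bar u_m=u_m-\mathrm Eu_m$.

We use one orthogonality estimate. Let $\mathbf t$ range over tuples of at most four indices. Suppose that $\Psi_{\mathbf t}$ is a product of centered functions of $x_j$, one for each distinct index $j$ in $\mathbf t$, and that $\|\Psi_{\mathbf t}\|_2\le C$. Then

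$$\Big\|\sum_{\mathbf t}b_{\mathbf t}\Psi_{\mathbf t}\Big\|_2^2\le C\sum_{\mathbf t}b_{\mathbf t}^2. \tag{17}$$

Indeed, terms with different index sets are orthogonal, and each index set arises from boundedly many tuples.

For a test function $F$, the first sum in (16) satisfies

$$\mathrm E\Big\{F\sum_jv_j\psi(x_j)\Big\}=\sum_jv_j\mathrm E\{u_3(x_j)\partial_j^3F\}=\sum_{j,a,b,c}v_jP_{ja}P_{jb}P_{jc}\,\mathrm E\{F\,\partial_a^*\partial_b^*\partial_c^*u_3(x_j)\},$$

with $j$ interior. Split $u_3=\mathrm Eu_3+\bar u_3$. Both families $\partial_a^*\partial_b^*\partial_c^*1$ and $\partial_a^*\partial_b^*\partial_c^*\bar u_3(x_j)$ satisfy the conditions of (17). With $p=\max_jP_{jj}\le\min(1,2\alpha)$, their sums of squared coefficients are, up to constants,

$$\sum_{i,j}v_iv_jP_{ij}^3\le p^2\quad\text{and}\quad\sum_jv_j^2P_{jj}^3\le p^3.$$

The first bound uses $\sum_j|P_{ij}|^3\le p^2$.

Similarly, the inner product of $F$ with the second sum in (16) is

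$$\sum_{i\ne j}\sum_{a,b}N_{ij}P_{ia}P_{ib}\,\mathrm E\big[F\,\partial_a^*\partial_b^*\{u_2(x_i)g(x_j)\}\big].$$

After splitting $u_2$, (17) applies again, now with sums of squared coefficients

$$\sum_j\sum_{i,i'}N_{ij}N_{i'j}P_{ii'}^2\le p\|N\|_F^2\quad\text{and}\quad\sum_{i,j}N_{ij}^2P_{ii}^2\le p^2\|N\|_F^2.$$

Since $\|N\|_F^2\le2\alpha$, the inner product of (16) with $F$ is $O(\alpha)\|F\|_2$. Its conditional expectation therefore has norm $O(\alpha)$, which proves (15) for $i=1$.

### C. The Second Estimator

Put $K=QV-\frac12QVQ$ and

$$W_2=\sum_j\partial_j^*(K\rho)_j=\sum_{i\ne j}K_{ij}\rho_i\rho_j+\sum_jK_{jj}h_j,\qquad S^*=v^T\rho-W_2.$$

Because $K\rho$ lies in the range of $Q$, we have $\mathrm E(W_2F)=\mathrm E\{(K\rho)^T\nabla F\}=0$ for all test functions. Hence $\mathrm E(S^*\mid Px)=S$ and $\mathrm E(US^*)=1$.

Writing $K=QVP+\frac12QVQ$ and using (11), we find

$$\xi:=\operatorname{tr}(VK)=\|K\|_F^2+\operatorname{tr}(K^2)=\frac{|B\cup(B+k)|}{2n}+O(d/n).$$

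Since $\mathrm E(\rho_jh_j)=a_j^{-1/2}$, we have $\mathrm E(W_2\,v^T\rho)=\xi$. Since $K_{jj}=O(\beta/\sqrt n)$, we have $\mathrm EW_2^2=\xi+O(\beta^2)$. Consequently,

$$\mathrm EU^2=2-\|S^*\|_2^2+\|U-S^*\|_2^2=1+\xi+O(\beta^2)+\|U-S^*\|_2^2.$$

Also, $\|U-S\|_2\le\|U-S^*\|_2$. It remains only to show that $\|U-S^*\|_2\le C\eta_2$.

Write $G=G_k$, $H=V-P_0VP_0$, $Q_0=I-P_0$, and $q=2(\beta+d/n)$. We have

$$v^Tx+G(x)-S^*=\tfrac12\rho^T(P_0VP_0-PVP)\rho-\sum_jK_{jj}e_j,$$

whose variance is $O(\eta_2^2)$ by (13). Both $U$ and $S^*$ are centered. By (12), it therefore suffices to prove

$$\mathrm E\big|\nabla\{G(x)-G(P_0x)\}\big|^2\le Cq^2. \tag{18}$$

Let $D=\operatorname{diag}(e_j)$, $\bar D=D-I$, and $z=Q_0x$. Denote by $D^\circ$ and $\rho^\circ$ the values of $D$ and $\rho$ at $P_0x=x-z$, and put $\varepsilon=\rho-\rho^\circ-Dz$. Then $\nabla G(x)=(V-DH)\rho$. Using $Hz=Vz$ and $Q_0H=Q_0V$, the gradient in (18) equals

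$$V\varepsilon-DH(\bar Dz+\varepsilon)+P_0(D^\circ-D)H\rho^\circ-Q_0\bar DH\rho^\circ. \tag{19}$$

We bound these four terms using the norm $[g]=(\sum_j\|g_j\|_4^2)^{1/2}$. For a random diagonal matrix $T$, Hölder's inequality gives $\||Tg|\|_2\le[g]\max_j\|T_{jj}\|_4$.

The entries of $Q_0$, and the squared lengths of its rows, are at most $q$ in absolute value. From $H=Q_0V+VQ_0-Q_0VQ_0$, both $H$ and $VQ_0$ have Frobenius norm $O(\sqrt q)$, operator norm $O(n^{-1/2})$, and diagonal entries $O(q/\sqrt n)$.

Since $\ln\mathrm E\exp(tx_j)\le Ct^2$ for $|t|\le1/2$, independence gives $\mathrm E\exp(tz_j)\le\exp(Ct^2q)$ for $|t|\le1/(2q)$. Now

$$D_{jj}^\circ=e_j\exp(-z_j/\sqrt{a_j}),\qquad\varepsilon_j=\sqrt{a_j}\,e_j\{1-\exp(-z_j/\sqrt{a_j})-z_j/\sqrt{a_j}\}.$$

For sufficiently small $q_0$, Taylor's formula and Hölder's inequality yield

$$\|D_{jj}^\circ-D_{jj}\|_4\le C\sqrt q,\qquad\|\varepsilon_j\|_4\le Cq. \tag{20}$$

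As a function of $(x_j,z_j)$, $\varepsilon_j$ has partial derivatives $\varepsilon_j/\sqrt{a_j}$ and $D_{jj}^\circ-D_{jj}$. Thus (12) and (20) give $\|u^T(\varepsilon-\mathrm E\varepsilon)\|_4\le C\sqrt q\,|u|$ for every nonrandom $u$, and

$$[H\varepsilon]\le C\sqrt q\,\|H\|_F+\|H\|\,|\mathrm E\varepsilon|\le Cq.$$

Next, for nonrandom matrices $N,\tilde N$ and $g\in\{x,\rho\}$, applying (13) to each entry gives

$$[N\bar D\tilde Ng]^2\le C\sum_{l,i,j}N_{li}^2\tilde N_{ij}^2+C\|N\|^2\sum_i\tilde N_{ii}^2, \tag{21}$$

where the last term bounds the mean. The right side is $O(q^2)$ when $(N,\tilde N)$ is $(H,Q_0)$, $(Q_0,H)$, or $(Q_0,VQ_0)$.

The first of these cases shows that $[H(\bar Dz+\varepsilon)]\le Cq$. Together with (20), this bounds the first two terms of (19) by $Cq$ in $L^2$. Finally,

$$H\rho^\circ=H\rho-VQ_0x-H(\bar Dz+\varepsilon).$$

By (13), $[H\rho^\circ]\le C\sqrt q$, so (20) bounds the third term by $Cq$. The same decomposition and the other two cases of (21) bound the fourth. This proves (18) and the theorem. ∎

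## Appendix B
## Proof of Theorem 2: Order of the Le Cam Distance

### A. Upper Bound

Fix $i$ and drop it from $s_i$, $t_i$, and $\eta_i$. If $i=2$, assume $\beta+d/n\le q_0$, since (9) is otherwise trivial. Let $U$ and $S$ now be the $d$-vectors of errors and scores. Write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to $\nu_0=N(0,I_d)$, and let $\nu_r$ be the conditional law of $U/s$ given $r$.

Given $r$, the vector $U$ is a translate of $(v_k^Tx)_{k<d}$, so the gradient of its conditional log-density is $-S$. The Gaussian logarithmic Sobolev inequality [11] states that $\mathrm{KL}(\nu)\le\frac12\int|\nabla\ln(d\nu/d\nu_0)|^2d\nu$. With (15), it gives

$$\mathrm E\,\mathrm{KL}(\nu_r)\le\tfrac12\mathrm E|sS-U/s|^2\le Cd\eta^2=C(t^2+d^2/n). \tag{22}$$

The data are in one-to-one correspondence with $(\theta+U,r)$. By Pinsker's inequality, the law of this pair is within $C(t+d/\sqrt n)$ of the product of $N(\theta,s^2I_d)$ and the law of $r$. As the latter does not involve $\theta$, (9) follows.

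### B. A Bounded Loss

For the lower bound, we convert the difference in quadratic risks into a difference for a bounded loss. Put

$$T(u)=(|u|^2-d)/\sqrt d,\qquad\ell=\max\{-L,\min(L,T)\},\qquad m(\nu)=\int T\,d\nu.$$

If $|b|^2\le\sqrt d$, then $\int\exp\{|T(u+b)|/8\}\,d\nu_0\le C$. For any $g$ with $|g|\le|T(\cdot+b)|$, Taylor's formula and the Cauchy–Schwarz inequality therefore give

$$\ln\int\exp\Big\{a\Big(g-\int g\,d\nu_0\Big)\Big\}d\nu_0\le Ca^2\|g\|_{L^4(\nu_0)}^2,\qquad|a|\le1/16.$$

Using $\int\varphi\,d\nu\le\mathrm{KL}(\nu)+\ln\int e^\varphi d\nu_0$ and optimizing over $a$, we obtain

$$\Big|\int g\,d(\nu-\nu_0)\Big|\le C\|g\|_{L^4(\nu_0)}\sqrt{\mathrm{KL}(\nu)}+C\,\mathrm{KL}(\nu). \tag{23}$$

Apply this to $g=(T-\ell)(\cdot+b)$. If $\nu$ has mean zero or $b=0$, then

$$\Big|\int\ell(u+b)\,d(\nu-\nu_0)-m(\nu)\Big|\le\epsilon_L\sqrt{\mathrm{KL}(\nu)}+C\,\mathrm{KL}(\nu), \tag{24}$$

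where $\epsilon_L\to0$ as $L\to\infty$, uniformly in $d$ and $|b|^2\le\sqrt d$.

Put $\ell_0=\int\ell\,d\nu_0$. We claim that for large $L$ and every $\nu$ with mean zero,

$$\inf_{b\in\mathbb R^d}\int\ell(u+b)\,d\nu\ge\ell_0+m(\nu)-\epsilon_L\sqrt{\mathrm{KL}(\nu)}-C_L\mathrm{KL}(\nu). \tag{25}$$

The integral $\int\ell(u+b)\,d\nu_0$ is nondecreasing in $|b|$, by the stochastic monotonicity of noncentral chi-squared laws. Hence (24) settles the case $|b|^2\le\sqrt d$.

At $|b|^2=\sqrt d$, we have $\int T(u+b)\,d\nu_0=1$. For large $L$, it follows that $\int\ell(u+b)\,d\nu_0\ge\ell_0+1/2$ whenever $|b|^2\ge\sqrt d$. For such $b$, Pinsker's inequality gives

$$\int\ell(u+b)\,d\nu\ge\ell_0+1/2-2L\sqrt{\mathrm{KL}(\nu)}.$$

By (23), $m(\nu)\le C\sqrt{\mathrm{KL}(\nu)}+C\,\mathrm{KL}(\nu)$. The inequality $a\sqrt y\le1/2+a^2y/2$ now completes the proof of (25).

### C. Lower Bound

We first record a minimax bound. Suppose the data are $(X,r)$, where $X=\theta+U$, the law of $(U,r)$ does not depend on $\theta$, and $\mathrm E|U_k|\le C$. Take $\theta$ uniform on $[-w,w]^d$. Translating this prior by $u$ changes it by at most $\sum_k|u_k|/(2w)$ in total variation. Hence $(X,U,r)$ is within $Cd/w$ of a triple in which $X$ is independent of $(U,r)$. The error of any estimator has the form $U+b(X,r)$, with $b$ possibly randomized, so its maximum risk under $\ell$ is at least

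$$\mathrm E\inf_b\mathrm E\{\ell(U+b)\mid r\}-CLd/w. \tag{26}$$

Assume for now that $d/\sqrt n\le t\le t_0$. We choose $L$ large and then $t_0$ small, both absolute constants. The right side of (22) is then at most $Ct^2$.

Let $i=1$, and let $\nu$ be the law of $U/\sigma$. By convexity, $\mathrm{KL}(\nu)\le Ct^2$. For a truncation, $|A\cap(A+k)|=|A|-k$. Since $\Gamma/\sigma^2>1/2$, Theorem 1 gives $m(\nu)\le-t/2+Ct^2$. By (24), estimator (5) has risk at most $\ell_0-t/4$ for the loss $\ell\{(\tilde\theta-\theta)/\sigma\}$. By (26), the minimax risk in $\mathcal G(\sigma)$ is at least $\ell_0-CLd/w$.

Let $i=2$, and replace $U$ by $U-\mathrm E(U\mid r)$. Since $\mathrm E(S\mid r)=0$, both (22) and $\mathrm E(U_kS_k)=1$ remain valid. Thus $\mathrm EU_k^2\ge1/J_k$, and Theorem 1 gives $\mathrm E\,m(\nu_r)\ge t/2-Ct^2$. By (25) and (26), the minimax risk in $\mathcal E(A)$ is at least $\ell_0+t/4-CLd/w$. In $\mathcal G(1)$, the risk $\ell_0$ is attained.

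Minimax risks for a loss bounded by $L$ in absolute value differ by at most $2L\Delta$. This proves (10) in the range considered.

If $t<d/\sqrt n$ or $d/\sqrt n>t_0/2$, then (10) is trivial for suitable constants. In the remaining case $t>t_0$, shorten the truncation when $i=1$, or enlarge $A$ when $i=2$, until $t\in[t_0/2,t_0]$. The upper bound on the risk for $i=1$, and the lower bound for $i=2$, carry over to the original set. ∎

## Appendix C
## Proof of Theorem 3: Stationary Signals

Constants may now depend on $K_0$ and $\mu$.

We first check that the law of the periodogram is within $o(1)$ of (A1) in total variation, uniformly over $\mathcal C$. For the signal itself the circular approximation is only contiguous [7], [10]; the additional ingredient is that the periodogram is invariant under cyclic shifts.

Let $\mathbb P$ be the law of the signal. Let $\mathbb P^\circ$ be the centered Gaussian law whose covariance is circulant with eigenvalues $\Phi_j$, under which (A1) holds exactly. For centered Gaussian laws with covariance eigenvalues in a fixed compact subset of $(0,\infty)$, the relative entropy is at most a constant times the squared Frobenius distance between the covariances.

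The functions $\Phi$ and $1/\Phi$ are analytic and uniformly bounded on a fixed strip. Truncating the Fourier series of $1/\Phi$ at order $p=\lceil C\ln n\rceil$ changes it by $O(1/n)$ on a narrower strip. This changes $\mathbb P$ and $\mathbb P^\circ$ by $O(n^{-1/2})$ in total variation. We may thus assume that the signal is autoregressive of order $p$, with uniformly exponentially decaying autocovariances.

The Toeplitz and circulant covariances then differ by $O(1)$ in Frobenius norm. Hence $\Lambda=d\mathbb P/d\mathbb P^\circ$ satisfies $\mathrm E^\circ(\Lambda\ln\Lambda)\le C$. Both densities contain the same squared autoregressive residuals at times $p,\ldots,2n-1$, so $\Lambda$ depends only on the first and last $p$ observations.

Fix $m$, and let $\bar\Lambda$ be the average of $m$ cyclic shifts of $\Lambda$, spaced $\lfloor2n/m\rfloor$ apart. By shift invariance, the total variation distance between the two laws of the periodogram is at most $\mathrm E^\circ(1-\bar\Lambda)_+$. The $m$ windows involved have exponentially small cross-covariances, so their joint law is within $o(1)$ of a product law. Truncating $\Lambda$ at a level $L>1$ gives

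$$\mathrm E^\circ(1-\bar\Lambda)_+\le C/\ln L+L/\sqrt m+o(1).$$

Letting $n$, then $m$, and then $L$ tend to infinity proves the claim.

Next, we use Theorems 1.1 and 1.2 of [10]. They apply to classes of spectra that are bounded away from zero and bounded in the Sobolev norm of order $a$ and the Besov norm $B_{6,6}^a$, for some $a>1/2$. They state that $2n$ observations of the signal are asymptotically equivalent to

$$dY(\omega)=\ln\Phi(\omega)\,d\omega+\sqrt{2\pi/n}\,dW(\omega),\qquad|\omega|\le\pi,$$

where $W$ is Brownian motion. The class $\mathcal C$ meets these conditions. Taking cosine coefficients, this experiment amounts to observing the $c_k^*$ in independent normal noise, of variance $1/n$ for $k=0$ and $1/(2n)$ otherwise.

Setting $c_k^*=0$ for $k\ge d_n$ changes $\ln\Phi$ uniformly by $O(1/n)$. It therefore changes the laws in (A1), in (1), and in the white noise experiment by $O(n^{-1/2})$ in total variation. After this change $c_k=c_k^*$. Thus the retained coefficients, the signal, and model (1) are asymptotically equivalent to $\mathcal E(A_n)$, $\mathcal G(1)$, and $\mathcal G(\sigma)$, respectively, with $d=d_n$. Both sufficiency statements follow from (9).

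For necessity, restrict $\mathcal C$ to spectra with $c_k^*=0$ for $k\ge d=\lfloor d_n/4\rfloor$. This cannot increase any Le Cam distance, and the resulting parameter set contains $[-w,w]^d$ with $w=K_0n^{1/4}$. Since $d\asymp\ln n$, the error terms in (10) tend to zero. Equivalence therefore forces $\beta\sqrt{\ln n}\to0$ in part 1 and $\alpha\sqrt{\ln n}\to0$ in part 2. ∎

## References

[1] S. Artstein, K. M. Ball, F. Barthe, and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, vol. 17, pp. 975–982, 2004. (Source of the idea, used in Appendix A-C, of bounding the Fisher information of a marginal by means of a vector field.)

[2] P. Bloomfield, "An exponential model for the spectrum of a scalar time series," *Biometrika*, vol. 60, pp. 217–226, 1973.

[3] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, pp. 1903–1921, 1999.

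[4] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Fisher information and the central limit theorem," *Probab. Theory Related Fields*, vol. 159, pp. 1–59, 2014.

[5] B. P. Bogert, M. J. R. Healy, and J. W. Tukey, "The quefrency alanysis of time series for echoes: Cepstrum, pseudo-autocovariance, cross-cepstrum and saphe cracking," in *Proc. Symp. Time Series Anal.*, 1963, pp. 209–243.

[6] S. Bubeck and S. Ganguly, "Entropic CLT and phase transition in high-dimensional Wishart matrices," *Int. Math. Res. Not.*, no. 2, pp. 588–606, 2018.

[7] N. Choudhuri, S. Ghosal, and A. Roy, "Contiguity of the Whittle measure for a Gaussian time series," *Biometrika*, vol. 91, pp. 211–218, 2004.

[8] Y. Ephraim and M. Rahim, "On second-order statistics and linear estimation of cepstral coefficients," *IEEE Trans. Speech Audio Process.*, vol. 7, no. 2, pp. 162–176, 1999.

[9] J. Fan and E. Kreutzberger, "Automatic local smoothing for spectral density estimation," *Scand. J. Stat.*, vol. 25, pp. 359–369, 1998.

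[10] G. K. Golubev, M. Nussbaum, and H. H. Zhou, "Asymptotic equivalence of spectral density estimation and Gaussian white noise," *Ann. Stat.*, vol. 38, pp. 181–214, 2010.

[11] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, pp. 1061–1083, 1975.

[12] R. C. S. Lai, T. C. M. Lee, R. K. W. Wong, and F. Yao, "Nonparametric cepstrum estimation via optimal risk smoothing," *IEEE Trans. Signal Process.*, vol. 58, no. 3, 2010.

[13] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. New York: Springer, 2000.

[14] P. Stoica and N. Sandgren, "Total-variance reduction via thresholding: Application to cepstral analysis," *IEEE Trans. Signal Process.*, vol. 55, no. 1, pp. 66–72, 2007.

[15] C. Vignat and J.-F. Bercher, "On Fisher information inequalities and score functions in non-invertible linear systems," *J. Inequal. Pure Appl. Math.*, vol. 4, no. 4, art. 71, 2003.

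[16] R. Zamir, "A proof of the Fisher information inequality via a data processing argument," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, pp. 1246–1250, 1998.
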